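\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\begin{document}

\title{How fast do symbolic Q-tables converge? A constraint sensitivity approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symbolic Q-learning encloses the Q-function of a continuous control system between a minimal and a maximal Q-table. Known bounds on the gap between the tables are linear in the mesh $h$ when $\gamma L<1$, where $\gamma$ is the discount factor and $L$ is the Lipschitz constant of the dynamics. For $\gamma L>1$ they degrade to $h^\beta$, with $\beta=\ln(1/\gamma)/\ln L$. This paper determines the gap for systems whose trajectories can be tracked by feedback, however unstable they are in open loop. At every state-action pair, the gap lies, up to $O(h)$, between two changes of the optimal Q-value, each caused by moving the constraints by an amount proportional to $h$. Consequently, for every discount factor and almost every constraint level, the mean gap is $O(h/(1-\gamma))$, which is the optimal order. For linear systems this holds at every level, and without any stabilizability assumption only a power of $\ln(1/h)$ is lost. Uniform precision is also reached with polynomially fewer table entries than on a uniform grid. Examples show that tracking, averaging and the exceptional levels cannot be removed from the nonlinear result.
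\end{abstract}

\section{Introduction}

Tabular Q-learning \cite{watkins} can be applied to a continuous system only after discretization. Belamfedel Alaoui and Saoud \cite{source} discretize with a symbolic model, in which each cell leads to all cells that meet an over-approximation of its image. They obtain two Q-tables that enclose the true Q-values. Their main estimate \cite[Theorem 5]{source} bounds the gap after $k$ iterations by
\begin{equation}\label{old}
L_\xi^{(k)}\eta+L_v^{(k)}\mu ,
\end{equation}
where $\eta$ and $\mu$ are the state and action meshes.

Let $L_{f\xi}$ be the Lipschitz constant of the dynamics in the state. If $\gamma L_{f\xi}>1$, the coefficients in \eqref{old} grow exponentially with $k$. The best general bound for the converged tables is then of order $h^\beta$, where
\begin{equation}\label{beta}
h=\eta+\mu,\qquad \beta=\frac{\ln(1/\gamma)}{\ln L_{f\xi}} .
\end{equation}
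This is the sharp H\"older exponent of value functions \cite{bernstein,harder}, and it tends to zero as $\gamma\to1$. With $p$ state and action coordinates, it calls for about $\varepsilon^{-p/\beta}$ table entries to reach precision $\varepsilon$.

This paper shows that the H\"older rate is not typical once the input can correct small errors. The tables are those of \cite{source}, and no feedback law is needed to compute them. The results are as follows.
\begin{itemize}
\item Theorem~\ref{main} bounds the gap from above and from below, in every cell and at every iteration, by the sensitivity of the Q-function to the constraints. An estimate of the form \eqref{old} is the special case without feedback.
\item Theorem~\ref{ae} gives a mean gap of order $h/(1-\gamma)$ for every $\gamma\in(0,1)$ and almost every constraint level. Mean precision $\varepsilon$ therefore needs only $O(\varepsilon^{-p})$ entries, which is optimal.
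\item Theorem~\ref{linear} treats all linear systems at all levels.
\item Corollary~\ref{uniform} reaches precision $\varepsilon$ in every cell with $O(\varepsilon^{-1-(p-1)/\beta})$ entries.
\end{itemize}

\section{Related works}

Error bounds for discretized dynamic programs go back to \cite{bertsekas,whitt}, and Q-learning on non-deterministic transition systems was developed in \cite{borri}. For deterministic systems, the modulus of continuity of the value function was bounded in \cite{bernstein}, and \cite{harder} gives a sharp form. First-order bounds for semi-Lagrangian schemes assume that the discount rate dominates the Lipschitz constant \cite{bardi,frutos}. Mean error estimates are known for scalar finite-horizon equations \cite{bokanowski}, and the recent work \cite{unstable} studies grids near an unstable equilibrium.

For abstractions, \cite{reissig} proves convergence even when the value function is discontinuous, and \cite{gracia} proves asymptotic optimality for stochastic systems. The aim here is a rate. In the related setting of viability kernels, \cite{rieger} derives error estimates from shadowing.

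Several ideas below are borrowed. Absorbing disturbances by feedback and a constraint margin is the principle of tube-based predictive control \cite{mayne,kohler}. Stabilizability was used to build symbolic models in \cite{tabuada}. The closest precedent for Theorem~\ref{main}(i) is \cite{rungger}, which compares approximate invariant sets of controllable linear systems with those for relaxed and tightened constraints. Using monotonicity in a parameter to obtain estimates for almost every value of it is Struwe's device \cite{struwe}. The scaling in Lemma~\ref{scale} resembles Kneser's argument for parallel sets \cite{kneser}. The two-sided description of the gap, and the resulting rates for $\gamma L_{f\xi}>1$, appear to be new.

\section{Preliminaries and problem statement}

\subsection{Notation}
The norm $\|\cdot\|$ is the infinity norm, and $t\mathbb B=\{x:\|x\|\le t\}$, which is empty for $t<0$. A box is a nonempty bounded product of intervals. The Lebesgue measure of $Y$ is $|Y|$. We write $H_k=\sum_{j<k}\gamma^j$. The letter $C$ denotes constants that do not depend on the discretization.

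\subsection{System dynamics}
Consider the system
\begin{equation}\label{sys}
(\Sigma):\quad \xi_{j+1}=f(\xi_j,v_j),\qquad f:\mathcal X\times\mathbb R^m\to\mathcal X,
\end{equation}
with $\mathcal X\subseteq\mathbb R^n$, reward $g$ and discount factor $\gamma\in(0,1)$. At \emph{constraint level} $r$ the action set is $\mathcal A_r=r\mathbb B$. Two settings are covered.
\begin{itemize}
\item[(I)] \emph{Invariant.} $\mathcal X$ is a compact box, and the state set is $\mathcal S_r=\mathcal X$ for all $r$. This is the setting of \cite{source} when all actions are admissible.
\item[(T)] \emph{Terminating.} $\mathcal X=\mathbb R^n$ and $\mathcal S_r=r\mathbb B$. A run that leaves $\mathcal S_r$ earns nothing more.
\end{itemize}
Other constraint boxes reduce to these by an affine change of coordinates. Put $Z_r=\mathcal S_r\times\mathcal A_r$ and $p=n+m$. The following assumption is in force throughout.

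\begin{assum}
The reward satisfies $0\le g\le G$, and there are positive constants such that
\begin{align*}
\|f(\xi,v)-f(\bar\xi,\bar v)\|&\le L_{f\xi}\|\xi-\bar\xi\|+L_{fv}\|v-\bar v\|,\\
|g(\xi,v)-g(\bar\xi,\bar v)|&\le L_{g\xi}\|\xi-\bar\xi\|+L_{gv}\|v-\bar v\|.
\end{align*}
\end{assum}
Data given on a compact box can be extended by clipping the arguments. Write $L_f=L_{f\xi}+L_{fv}$ and $L_g=L_{g\xi}+L_{gv}$.

A finite run $z_j=(\xi_j,v_j)$, $0\le j\le J$, of $\Sigma$ is \emph{$r$-feasible} if $z_1,\dots,z_J\in Z_r$. For $1\le k\le\infty$ and any $z\in\mathcal X\times\mathbb R^m$, define
\[
q_r^{(k)}(z)=\sup\sum_{j=0}^{J}\gamma^jg(z_j),
\]
where the supremum is over $r$-feasible runs with $z_0=z$ and $J<k$. Put $q_r^{(0)}=0$. Let $V_r^{(k)}(\xi)$ be the supremum of $q_r^{(k)}(\xi,v)$ over $v$ with $(\xi,v)\in Z_r$, or zero if there is no such $v$. Since $g\ge0$,
\[
q_r^{(k)}=g+\gamma V_r^{(k-1)}\circ f,
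\]
so these are the usual Q-iterates. The superscript is omitted when $k=\infty$.

Both functions take values in $[0,GH_k]$ and are nondecreasing in $r$. They are jointly upper semicontinuous in $r$ and their argument, hence Borel. For finite $k$ this holds because the constraints are closed and the actions are bounded, and the convergence as $k\to\infty$ is uniform. The \emph{constraint sensitivity} is
\[
D_r^{(k)}(z,t)=q^{(k)}_{r+t}(z)-q^{(k)}_{r-t}(z)\ge0,\qquad t\ge0 .
\]

\subsection{Why do earlier estimates lose the linear rate?}
Earlier estimates compare two runs driven by the same inputs. An error of size $h$ may grow to $L_{f\xi}^jh$ after $j$ steps, while the discount only supplies the factor $\gamma^j$. Feedback can keep the runs close, but an optimal input is often saturated and leaves no room for a correction. The cost of making that room has to be estimated.

\subsection{Problem statement}
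The problem is to determine the rate at which the two tables approach each other, with no restriction on $\gamma L_{f\xi}$.

\subsection{Solution strategy}
Discretization errors are first converted into a change of the constraint level. A converse then shows that this conversion loses only constants. Finally, the cost of changing the level is bounded by monotonicity in $r$ or, for linear systems, by scaling.

\section{Symbolic models}

Fix $r>0$. Partition $\mathcal S_r$ into finitely many boxes $s$ with sides at most $\eta$, and $\mathcal A_r$ into finitely many boxes $a$ with sides at most $\mu$. Their centres are $s_c$ and $a_c$. The set $\bot=\mathcal X\setminus\mathcal S_r$ is one further cell, which is empty in setting (I). Put
\[
\zeta=L_{f\xi}\eta+L_{fv}\mu,\qquad d=\tfrac32\zeta,\qquad \omega=L_{g\xi}\eta+L_{gv}\mu .
\]
As in \cite{source}, the successor set $\Delta(s,a)$ consists of the cells that meet
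\[
P(s,a)=\mathcal X\cap\big(f(s_c,a_c)+\zeta\mathbb B\big).
\]
The rewards $\overline g(s,a)$ and $\underline g(s,a)$ are the supremum and infimum of $g$ on $s\times a$, so they differ by at most $\omega$. The one difference from \cite{source} is that no action is disabled; a possible exit is recorded by $\bot\in\Delta(s,a)$.

Every $z\in s\times a$ satisfies $\|f(z)-f(s_c,a_c)\|\le\zeta/2$. Hence
\begin{equation}\label{incl}
\mathcal X\cap\big(f(z)+\tfrac\zeta2\mathbb B\big)\subseteq P(s,a)\subseteq f(z)+d\,\mathbb B .
\end{equation}

The next notion measures how well one perturbed run can follow another. Fix a largest level $R>0$.

\begin{defn}\label{track}
A \emph{tracking profile} consists of $K\ge0$, $d_0\in(0,\infty]$ and numbers $1\le e_0\le e_1\le\cdots$ with the following property. For each $d\le d_0$ and each reference sequence $(x_j,u_j)_{j=0}^J$ in $Z_R$, there is a rule that selects $v_j\in\mathbb R^m$ from $y_0,\dots,y_j\in\mathcal X$ such that, whenever $i\le J$, $\|y_0-x_0\|\le d$ and
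\[
\|x_{j+1}-f(x_j,u_j)\|+\|y_{j+1}-f(y_j,v_j)\|\le d\quad(j<i),
\]
one has
\[
\|y_i-x_i\|\le e_id,\qquad \|v_i-u_i\|\le Ke_id .
\]
The system is \emph{trackable} if it has a profile with $\sup_je_j<\infty$.
\end{defn}

The corrected inputs $v_j$ are not required to respect any constraint. Let $\phi_N(x,\mathbf u)$ be the state reached from $x$ under $\mathbf u=(u_0,\dots,u_{N-1})$.

\begin{prop}\label{profiles}
\begin{enumerate}
\item[(a)] Every system has the profile $K=0$, $d_0=\infty$, $e_j=\sum_{l\le j}L_{f\xi}^l$.
\item[(b)] If $f(\xi,v)=A\xi+Bv$, every gain $F$ gives the profile $K=\|F\|$, $d_0=\infty$, $e_j=\sum_{l\le j}\|(A+BF)^l\|$.
\item[(c)] Suppose there are $N\ge1$, $K\ge0$, $\theta\in[0,1)$ and $\delta_0>0$ with the following property. For all $(x,\mathbf u)\in\mathcal S_R\times\mathcal A_R^N$ and $y\in\mathcal X$ with $\|y-x\|\le\delta_0$, some $\mathbf v$ satisfies $\|\mathbf v-\mathbf u\|\le K\|y-x\|$ and
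\[
\|\phi_N(y,\mathbf v)-\phi_N(x,\mathbf u)\|\le\theta\|y-x\|.
\]
Then $\Sigma$ is trackable.
\item[(d)] Let $f$ be $C^1$ in setting (T), and put $\Phi=\partial_x\phi_N$, $\Psi=\partial_{\mathbf u}\phi_N$. Suppose that at every point of $\mathcal S_R\times\mathcal A_R^N$ one has $\|\Phi^{T}w\|_1<\|w\|_1$ for all $w\ne0$ with $\Psi^{T}w=0$. Then $\Sigma$ is trackable. This applies in particular if $\Psi$ always has rank $n$.
\end{enumerate}
\end{prop}

\begin{proof}
For (a) take $v_j=u_j$, and for (b) take $v_j=u_j+F(y_j-x_j)$.

(c) Split time into blocks of length $N$, padding the last block of reference inputs with zeros. At the start of each block, choose its $N$ inputs by the hypothesis. Let $\Lambda=\sum_{l<N}L_{f\xi}^l$, and let $\epsilon_i$ be the error at the start of block $i$. The perturbations within a block add at most $\Lambda d$ to the error. Thus $\epsilon_{i+1}\le\theta\epsilon_i+\Lambda d$ as long as $\epsilon_i\le\delta_0$.

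Take $d_0=(1-\theta)\delta_0/\Lambda$. By induction, $\epsilon_i\le\Lambda d/(1-\theta)\le\delta_0$. Inside block $i$ the error is at most $\Lambda(1+KL_{fv})\epsilon_i+\Lambda d$. So the constant sequence $e_j=\Lambda(1+\Lambda+\Lambda KL_{fv})/(1-\theta)$ is a profile.

(d) Consider the compact set of triples $(x,\mathbf u,w)$ with $\|w\|_1=1$. There is $\theta'\in(0,1)$ such that $\|\Phi^Tw\|_1<\theta'$ on the closed subset where $\Psi^Tw=0$. On the closed subset where $\|\Phi^Tw\|_1\ge\theta'$, the norm $\|\Psi^Tw\|_1$ is therefore bounded away from zero. Hence, for some $K$ and all $w$,
\[
\|\Phi^Tw\|_1\le\theta'\|w\|_1+K\|\Psi^Tw\|_1 .
\]
This inequality between support functions says that $\Phi\mathbb B\subseteq\theta'\mathbb B+K\Psi\mathbb B$. So there is $\mathbf v$ with $\|\mathbf v-\mathbf u\|\le K\|y-x\|$ and
\[
\|\Phi(y-x)+\Psi(\mathbf v-\mathbf u)\|\le\theta'\|y-x\| .
\]
The Taylor remainder of $\phi_N$ is $o(\|y-x\|)$, uniformly in $(x,\mathbf u)$. Thus (c) applies with $\theta=(1+\theta')/2$ and $\delta_0$ small.
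\end{proof}

\section{Q-learning for symbolic models}

Starting from zero, the maximal and minimal tables are updated by
\begin{equation}\label{tables}
\begin{aligned}
\overline q^{(k)}(s,a)&=\overline g(s,a)+\gamma\max_{s'\in\Delta(s,a)}\overline V^{(k-1)}(s'),\\
\underline q^{(k)}(s,a)&=\underline g(s,a)+\gamma\min_{s'\in\Delta(s,a)}\underline V^{(k-1)}(s').
\end{aligned}
\end{equation}
Here $\overline V^{(k)}(s)=\max_a\overline q^{(k)}(s,a)$ and $\underline V^{(k)}(s)=\max_a\underline q^{(k)}(s,a)$, and both vanish at $\bot$. The updates are monotone $\gamma$-contractions, so the tables increase to limits $\overline q$ and $\underline q$.

The \emph{gap} at $z\in s\times a$ is
\[
\Gamma^{(k)}(z)=\overline q^{(k)}(s,a)-\underline q^{(k)}(s,a).
\]
By the contraction property,
\begin{equation}\label{tail}
\Gamma\le\Gamma^{(k)}+\gamma^kG/(1-\gamma).
\end{equation}

A \emph{path} is a sequence $(s_j,a_j)_{j=0}^J$ with $s_j\ne\bot$ and $s_{j+1}\in\Delta(s_j,a_j)$. Its return is $\sum_j\gamma^j\overline g(s_j,a_j)$. The enclosure below is that of \cite[Theorem 3]{source}.

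\begin{lem}\label{sound}
For $z=(\xi,v)\in s\times a$ and $k\le\infty$,
\begin{gather*}
\underline q^{(k)}(s,a)\le q_r^{(k)}(z)\le\overline q^{(k)}(s,a),\\
\underline V^{(k)}(s)\le V_r^{(k)}(\xi)\le\overline V^{(k)}(s).
\end{gather*}
For $1\le k<\infty$, $\overline q^{(k)}(s,a)$ is the largest return of a path from $(s,a)$ with $J<k$.
\end{lem}

\begin{proof}
Use induction on $k$ and then pass to the limit. By \eqref{incl}, the cell of $f(z)$ belongs to $\Delta(s,a)$. So the second line for $k-1$, which is trivial on $\bot$, gives the first line for $k$. Maximizing over actions gives the second line for $k$. The path formula follows by unrolling \eqref{tables}, since rewards are nonnegative.
\end{proof}

\section{Balancing conservatism with constraint sensitivity}

Given a tracking profile, put $\kappa=K$ in setting (I) and $\kappa=\max\{K,1\}$ in setting (T). Define
\begin{gather*}
E_k=\sum_{j<k}\gamma^j\big(\omega+(L_{g\xi}+KL_{gv})e_jd\big),\\
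\sigma=\frac{\zeta}{2(1+L_f)} .
\end{gather*}

\begin{thm}\label{main}
Consider a symbolic model at a level $r\in(0,R]$. Let $1\le k\le\infty$ and $z\in s\times a$.

(i) If $d\le d_0$, and $\delta<\infty$ satisfies $\delta\ge\kappa e_jd$ for all $j<k$, then
\begin{align}
\overline q^{(k)}(s,a)&\le q^{(k)}_{r+\delta}(z)+E_k,\label{u1}\\
\underline q^{(k)}(s,a)&\ge q^{(k)}_{r-\delta}(z)-E_k.\label{l1}
\end{align}

(ii) If $\sigma\le r$, then
\begin{align}
\overline q^{(k)}(s,a)&\ge q^{(k)}_{r+\sigma}(z)-L_gH_k\sigma,\label{u2}\\
\underline q^{(k)}(s,a)&\le q^{(k)}_{r-\sigma}(z)+L_gH_k\sigma.\label{l2}
\end{align}

In particular, under both hypotheses,
\[
D_r^{(k)}(z,\sigma)-2L_gH_k\sigma\le\Gamma^{(k)}(z)\le D_r^{(k)}(z,\delta)+2E_k .
\]
\end{thm}

\begin{proof}
It suffices to treat finite $k$ and let $k\to\infty$. Tracking will start at time $1$, and we use $e_{j-1}\le e_j$.

\emph{Proof of \eqref{u1}.} Take a path from $(s,a)$ with $J<k$. For $1\le j\le J$ choose $x_j\in s_j\cap P(s_{j-1},a_{j-1})$ and $u_j\in a_j$. By \eqref{incl},
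\[
\|x_1-f(z)\|\le d,\qquad \|x_{j+1}-f(x_j,u_j)\|\le d .
\]
Track this reference with the exact run $y_1=f(z)$, $y_{j+1}=f(y_j,v_j)$. Then
\begin{equation}\label{close}
\|y_j-x_j\|\le e_jd,\qquad\|v_j-u_j\|\le Ke_jd .
\end{equation}
By the choice of $\delta$, this run is $(r+\delta)$-feasible. Moreover $\overline g(s,a)\le g(z)+\omega$, and for $j\ge1$,
\[
\overline g(s_j,a_j)\le g(y_j,v_j)+\omega+(L_{g\xi}+KL_{gv})e_jd .
\]
Summing with weights $\gamma^j$ and using Lemma~\ref{sound} gives \eqref{u1}.

\emph{Proof of \eqref{l1}.} Take an $(r-\delta)$-feasible run $(x_j,u_j)_{j=0}^J$ from $z$ with $J<k$. Use its terms with $j\ge1$ as the reference. Put $(s_0,a_0)=(s,a)$ and $(y_0,v_0)=z$, and proceed as follows for $j=1,\dots,J$.

Let $s_j$ minimize $\underline V^{(k-j)}$ over $\Delta(s_{j-1},a_{j-1})$. Choose $y_j\in s_j\cap P(s_{j-1},a_{j-1})$, and let $v_j$ be the input selected by the tracking rule. Since $(y_{j-1},v_{j-1})\in s_{j-1}\times a_{j-1}$, inclusion \eqref{incl} gives $\|y_j-f(y_{j-1},v_{j-1})\|\le d$. The reference is an exact run, so \eqref{close} holds at time $j$. As $(x_j,u_j)\in Z_{r-\delta}$, it follows that $(y_j,v_j)\in Z_r$. Thus $s_j\ne\bot$, and we let $a_j$ be the cell of $v_j$.

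By the choice of $s_{j+1}$, for $j<J$,
\[
\underline q^{(k-j)}(s_j,a_j)\ge\underline g(s_j,a_j)+\gamma\,\underline q^{(k-j-1)}(s_{j+1},a_{j+1}).
\]
Iterating, and dropping the nonnegative remainder, yields
\[
\underline q^{(k)}(s,a)\ge\sum_{j=0}^J\gamma^j\underline g(s_j,a_j)\ge\sum_{j=0}^J\gamma^jg(x_j,u_j)-E_k .
\]
The supremum over runs gives \eqref{l1}.

\emph{Proof of \eqref{u2}.} Take an $(r+\sigma)$-feasible run $(z_j)$ from $z$ with $J<k$. Clip each $z_j$ to a point $\tilde z_j=(\tilde\xi_j,\tilde v_j)$ of $Z_r$. This moves it by at most $\sigma$ and leaves $z$ unchanged. Hence
\[
\|\tilde\xi_{j+1}-f(\tilde z_j)\|\le(1+L_f)\sigma=\zeta/2 .
\]
By \eqref{incl}, the cells of the $\tilde z_j$ form a path. Its return is at least that of the run minus $L_gH_k\sigma$, which proves \eqref{u2}.

\emph{Proof of \eqref{l2}.} We show by induction on $k$ that \eqref{l2} holds for every $z=(\xi,v)$ such that $\xi\in s$ and $v$ is within $\sigma$ of some $\tilde v\in a$. The case $k=0$ is trivial.

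For $k\ge1$, note that $\underline g(s,a)\le g(z)+L_g\sigma$, and put $\xi'=f(z)$. Any point of $\mathcal X$ within $\sigma$ of $\xi'$ is within $(1+L_{fv})\sigma\le\zeta/2$ of $f(\xi,\tilde v)$. By \eqref{incl}, it lies in $P(s,a)$.

Suppose $\xi'\notin\mathcal S_{r-\sigma}$. Then the setting is (T), and one of these points has norm greater than $r$. So $\bot\in\Delta(s,a)$ and $\underline q^{(k)}(s,a)=\underline g(s,a)$, which gives the claim.

Otherwise $\xi'$ lies in a cell $s'\in\Delta(s,a)$ with $s'\neq\bot$. Let $a'$ maximize $\underline q^{(k-1)}(s',\cdot)$, and clip a point of $a'$ to $v'\in\mathcal A_{r-\sigma}$. The induction hypothesis at $(\xi',v')$ gives
\[
\underline V^{(k-1)}(s')\le V^{(k-1)}_{r-\sigma}(\xi')+L_gH_{k-1}\sigma .
\]
The claim now follows from \eqref{tables} and $H_k=1+\gamma H_{k-1}$.
\end{proof}

\begin{rem}\label{classical}
In setting (I), Proposition~\ref{profiles}(a) allows $\delta=0$. Then $\Gamma^{(k)}\le2E_k$ in every cell, which is an estimate of the form \eqref{old}. It is $O(h)$ uniformly in $k$ if $\gamma L_{f\xi}<1$. If $\gamma L_{f\xi}>1$, then $E_k\le Ch(\gamma L_{f\xi})^k$. Using \eqref{tail} with $L_{f\xi}^k$ of order $1/h$ gives the classical bound
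\begin{equation}\label{holder}
\sup\Gamma\le Ch^\beta .
\end{equation}
The constants differ from those in \cite{source}, which rely on the inequality $\|v-\bar v\|\le L_{\mathcal A}\|\xi-\bar\xi\|$ of Lemma~1 there. That inequality fails when two fixed distinct actions are admissible at arbitrarily close states, and it is not used here.
\end{rem}

Now let $\Sigma$ be trackable, with $e=\sup_je_j$. Set
\begin{gather*}
h_0=\frac{2d_0}{3L_f},\qquad C_1=\tfrac32\kappa eL_f,\\
C_2=2L_g+3(1+K)eL_fL_g .
\end{gather*}
These numbers do not depend on $\gamma$, $k$ or $r$. For $h\le h_0$ we may take $\delta=C_1h$, and $2E_k\le C_2h/(1-\gamma)$. Therefore
\begin{equation}\label{star}
\Gamma^{(k)}(z)\le D^{(k)}_r(z,C_1h)+\frac{C_2h}{1-\gamma}.
\end{equation}
Since $\sigma$ lies between two positive multiples of $h$, the rate of convergence is determined by $D_r$.

\begin{cor}
Let $\Sigma$ be trackable, $r\in(0,R]$ and $\alpha\in(0,1]$. The gap at $z$ is $O(h^\alpha)$ as $h\to0$ if and only if $D_r(z,t)=O(t^\alpha)$ as $t\to0$. The same equivalence holds for suprema over $Z_r$ and for means over $Z_r$.
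\end{cor}

The next lemma is the maximal inequality for monotone functions.

\begin{lem}\label{cover}
Let $W:\mathbb R\to[0,G]$ be nondecreasing, $\alpha\in(0,1]$ and $\lambda>0$. The set of $r$ such that $W(r+t)-W(r-t)>\lambda t^\alpha$ for some $t>0$ can be covered by intervals $I_i$ with $\sum_i|I_i|^\alpha\le10^\alpha G/\lambda$.
\end{lem}

\begin{proof}
The corresponding intervals $[r-t,r+t]$ have bounded length. By Vitali's covering lemma, they contain a countable disjoint family, with radii $t_i$, whose fivefold enlargements cover the set. The increments of $W$ over disjoint intervals sum to at most $G$, so $\lambda\sum_it_i^\alpha\le G$.
\end{proof}

\begin{thm}\label{ae}
Let $\Sigma$ be trackable. Fix $\gamma\in(0,1)$, $1\le k\le\infty$ and a Borel probability measure $\nu$ on $\mathcal X\times\mathbb R^m$.

(i) For each $\tau>0$ there is a set $\mathcal N$ with $|\mathcal N|\le\tau$ such that every symbolic model with level $r\in(0,R]\setminus\mathcal N$ and mesh $h\le h_0$ satisfies
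\begin{equation}\label{mean}
\int_{Z_r}\Gamma^{(k)}\,d\nu\le\Big(\frac{10\,GC_1}{\tau}+C_2\Big)\frac{h}{1-\gamma}.
\end{equation}
In particular, the mean gap is $O(h)$ for almost every $r\in(0,R]$.

(ii) For almost every $r\in(0,R]$, $\Gamma^{(k)}(z)=O(h)$ at $\nu$-almost every $z\in Z_r$.

(iii) For $\alpha\in(0,1)$, the levels in $(0,R]$ at which the mean gap is not $O(h^\alpha)$ form a set of Hausdorff dimension at most $\alpha$.
\end{thm}

\begin{proof}
The function $W(r)=(1-\gamma)\int q_r^{(k)}d\nu$ is nondecreasing with values in $[0,G]$. Since $D_r^{(k)}\ge0$ everywhere, \eqref{star} gives
\[
(1-\gamma)\int_{Z_r}\Gamma^{(k)}d\nu\le W(r+C_1h)-W(r-C_1h)+C_2h .
\]
For (i), apply Lemma~\ref{cover} with $\alpha=1$ and $\lambda=10G/\tau$. For (iii), a level where the mean gap is not $O(h^\alpha)$ belongs to the set in Lemma~\ref{cover} for every $\lambda$. Such levels therefore have zero $\alpha$-dimensional Hausdorff measure.

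For (ii), consider the pairs $(r,z)$ for which $D_r^{(k)}(z,t)/t$ is unbounded in $t>0$. They form a Borel set, since rational $t$ suffice. For each $z$, the map $r\mapsto q_r^{(k)}(z)$ is bounded and monotone, hence differentiable almost everywhere. So each section with fixed $z$ is null. Tonelli's theorem and \eqref{star} complete the proof.
\end{proof}

The set $\mathcal N$ may depend on $\gamma$, $k$ and $\nu$, but not on the partitions. With $\nu$ uniform on $Z_R$, a uniform grid with $O(\varepsilon^{-p})$ entries has mean gap at most $\varepsilon$.

For linear systems there are no exceptional levels, because changing the level amounts to rescaling the run.

\begin{lem}\label{scale}
Let $f(\xi,v)=A\xi+Bv$ in setting (T). Let $Y\subseteq Z_r$ be a closed convex set containing $0$, and let $0\le\delta\le r/2$. Then
\[
\int_YD_r^{(k)}(z,\delta)\,dz\le4\cdot3^p\Big(\frac{pG}{r}+L_g\Big)H_k\,\delta\,|Y| .
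\]
\end{lem}

\begin{proof}
Put $\lambda=(r+\delta)/(r-\delta)$, so that $1\le\lambda\le3$ and $\lambda-1\le4\delta/r$. Let $z\in Y$. An $(r+\delta)$-feasible run from $\lambda z$ is $\lambda$ times an $(r-\delta)$-feasible run from $z$. All points of the latter have norm at most $r$. Hence
\[
q^{(k)}_{r+\delta}(\lambda z)\le q^{(k)}_{r-\delta}(z)+(\lambda-1)rL_gH_k .
\]
Since $Y\subseteq\lambda Y$ and Q-values are nonnegative, a change of variables gives
\begin{align*}
\int_Yq^{(k)}_{r+\delta}&\le\lambda^p\int_Yq^{(k)}_{r+\delta}(\lambda z)\,dz\\
&\le\lambda^p\int_Yq^{(k)}_{r-\delta}+\lambda^p(\lambda-1)rL_gH_k|Y| .
\end{align*}
Subtract $\int_Yq^{(k)}_{r-\delta}$, and use $q^{(k)}_{r-\delta}\le GH_k$ and $\lambda^p-1\le p3^p(\lambda-1)$.
\end{proof}

\begin{thm}\label{linear}
Let $f(\xi,v)=A\xi+Bv$ in setting (T). For every $r>0$, every $\gamma\in(0,1)$ and all sufficiently small $h$:

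(i) if $(A,B)$ is stabilizable, then $\int_{Z_r}\Gamma\,dz\le Ch/(1-\gamma)$, with $C$ independent of $\gamma$;

(ii) for arbitrary $(A,B)$, $\int_{Z_r}\Gamma\,dz\le Ch\ln^{n+1}(1/h)$.
\end{thm}

\begin{proof}
Take $R=r$. A stabilizing gain in Proposition~\ref{profiles}(b) gives a bounded profile. So (i) follows from \eqref{star} and Lemma~\ref{scale} with $Y=Z_r$.

For (ii) we may assume that the largest modulus $\rho$ of an uncontrollable eigenvalue is at least $1$. By pole placement \cite{sontag}, some $A+BF$ has spectral radius $\rho$. Its profile satisfies $e_j\le C(1+j)^n\rho^j$. For $Y$ as in Lemma~\ref{scale}, that lemma and Theorem~\ref{main}(i) give
\begin{equation}\label{slab}
\int_Y\Gamma^{(k)}dz\le Ce_kh|Y|\quad\text{if }\kappa e_kd\le r/2 ,
\end{equation}
with $C$ independent of $k$ and $Y$. Write $\ell=\ln(1/h)$. If $\rho=1$, take $Y=Z_r$ and $k=\lceil\ell/\ln(1/\gamma)\rceil$. Then \eqref{slab} and \eqref{tail} give the bound $Ch\ell^n$.

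Let $\rho>1$. By the Hautus test \cite{sontag}, there are $w\in\mathbb C^n$ and $\lambda\in\mathbb C$ with
\[
\|w\|_1=1,\quad w^TA=\lambda w^T,\quad w^TB=0,\quad|\lambda|=\rho .
\]
The slab $Y_t=\{(\xi,v)\in Z_r:|w^T\xi|\le t\}$ is closed and convex, contains $0$, and satisfies $|Y_t|\le Ct$. For $h\le t\le r$, let $k(t)$ be the least integer $k$ with $\rho^kt>2r$. Then $k(t)\le C\ell$ and $\rho^{k(t)}\le2r\rho/t$, so
\[
e_{k(t)}\le C\ell^n/t .
\]
Put $t_0=C'h\ell^n$. Choose $C'$ so large that $t_0\ge\max\{h,2d/(\rho-1)\}$ and $\kappa e_{k(t)}d\le r/2$ for all $t\in[t_0,r]$.

Fix such a $t$ and a point $z=(\xi,v)\in Z_r\setminus Y_t$. Along any path from the cells of $z$, put $x_0=\xi$ and choose $x_j\in s_j\cap P(s_{j-1},a_{j-1})$. By \eqref{incl}, $|w^Tx_{j+1}|\ge\rho|w^Tx_j|-d$. Hence
\[
r\ge|w^Tx_j|\ge\rho^j\Big(t-\frac{d}{\rho-1}\Big)\ge\frac{\rho^jt}{2}.
\]
Every such path therefore has $J<k(t)$. By Lemma~\ref{sound}, $\overline q=\overline q^{(k(t))}$ on these cells. Also $\underline q\ge\underline q^{(k(t))}$, so $\Gamma(z)\le\Gamma^{(k(t))}(z)$. Now \eqref{slab} gives
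\[
\int_{Y_{2t}\setminus Y_t}\Gamma\,dz\le\int_{Y_{2t}}\Gamma^{(k(t))}dz\le Ch\ell^n .
\]
The $O(\ell)$ shells with $t=2^it_0\le r$ cover $Z_r\setminus Y_{t_0}$. Since $\Gamma$ is bounded, $Y_{t_0}$ contributes at most $Ch\ell^n$. Summing proves (ii).
\end{proof}

The mean estimate also improves the cost of \emph{uniform} precision. In setting (I), partition $Z_r$ into boxes $b=s\times a$ of different sizes, and compute each $P(b)$ from the mesh of $b$. Regard the tables as piecewise constant functions and let them solve
\begin{equation}\label{adapt}
\begin{aligned}
\overline q(b)&=\overline g(b)+\gamma\max_{\xi'\in P(b)}\max_{v'\in\mathcal A_r}\overline q(\xi',v'),\\
\underline q(b)&=\underline g(b)+\gamma\min_{\xi'\in P(b)}\max_{v'\in\mathcal A_r}\underline q(\xi',v').
\end{aligned}
\end{equation}
On a uniform grid these are the fixed-point equations of \eqref{tables}. The solutions are unique by contraction, and they enclose $q_r$ by the proof of Lemma~\ref{sound}.

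\begin{cor}\label{uniform}
Let $\Sigma$ be trackable in setting (I), with $\gamma L_{f\xi}>1$. For almost every $r\in(0,R]$ and every $\varepsilon\in(0,1)$, there is a partition of $Z_r$ into $O(\varepsilon^{-1-(p-1)/\beta})$ boxes on which the solutions of \eqref{adapt} differ by at most $\varepsilon$ everywhere.
\end{cor}

\begin{proof}
Let grid $i$ be obtained by bisecting every side of $Z_r$ $i$ times. Denote its tables and gap by $\overline q_i$, $\underline q_i$ and $\Gamma_i$. Put $\varepsilon'=(1-\gamma)\varepsilon/2$. Starting from $Z_r$, split a box of grid $i$ into its $2^p$ children whenever $\Gamma_i>\varepsilon'$ on it.

By Theorem~\ref{ae}, for almost every $r$ the mean of $\Gamma_i$ is at most $C2^{-i}$ for all $i$. So at most $C2^{i(p-1)}/\varepsilon'$ boxes of grid $i$ are split. By \eqref{holder}, none is split once $2^i>C\varepsilon^{-1/\beta}$. As $p\ge2$, summing over $i$ gives the stated count.

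Let $b$ be a final box, belonging to grid $i$, and let $z\in b$. Lemma~\ref{sound} gives
\begin{gather*}
\overline g(b)+\gamma\sup_{P(b)}V_r\le\overline q_i(b)\le q_r(z)+\varepsilon',\\
\underline g(b)+\gamma\inf_{P(b)}V_r\ge\underline q_i(b)\ge q_r(z)-\varepsilon' .
\end{gather*}
Inserting the first line into \eqref{adapt} yields
\[
\sup(\overline q-q_r)\le\varepsilon'+\gamma\sup(\overline q-q_r).
\]
The second line gives the same inequality for $q_r-\underline q$. Both errors are thus at most $\varepsilon/2$.
\end{proof}

Corollary~\ref{uniform} bounds the size of the resulting model. It makes no claim about the cost of finding the partition.

\section{Controller refinement}

For $\xi\in s$, let $\underline\pi(\xi)$ be the centre of a fixed cell $a$ that maximizes $\underline q(s,a)$. Let $U(\xi)$ be the return of $\Sigma$ under $\underline\pi$. This controller uses only the cell of the state and does not involve the tracking rule.

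\begin{prop}
Let $\Sigma$ be trackable, $r\in(0,R]$ and $h\le h_0$. For every $\xi\in\mathcal S_r$,
\[
U(\xi)\ge V_{r-C_1h}(\xi)-\frac{C_2h}{1-\gamma}.
\]
Moreover, for any Borel probability measure $\nu$ on $\mathcal X$, the loss $\int_{\mathcal S_r}(V_r-U)\,d\nu$ obeys the bound in \eqref{mean} for all $r$ outside a set of measure at most $\tau$.
\end{prop}

\begin{proof}
Until the closed loop terminates, its cells satisfy $s_{j+1}\in\Delta(s_j,a_j)$. Hence $\underline V(s_j)\le g(\xi_j,v_j)+\gamma\underline V(s_{j+1})$, and summing gives $U(\xi)\ge\underline V(s_0)$. Maximize \eqref{l1} over the $v$ with $(\xi,v)\in Z_{r-C_1h}$ to obtain the first claim; it is trivial if there is no such $v$. For the second, apply Lemma~\ref{cover} to $W(r)=(1-\gamma)\int V_r\,d\nu$.
\end{proof}

\section{Case study}

\subsection{Mountain car and Van der Pol oscillator}
Both models in \cite{source} have the form
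\[
\xi_1^+=\xi_1+c_1\xi_2,\qquad \xi_2^+=\psi(\xi)+c_2v,
\]
with $c_1c_2\ne0$ and $\psi$ smooth. For the oscillator, cut off $\psi$ smoothly outside a large box. With $N=2$, the matrix $\Psi$ is triangular with determinant $c_1c_2^2$. So both systems are trackable by Proposition~\ref{profiles}(d). Theorem~\ref{ae} applies to them in setting (T), with an interval of actions and any Lipschitz reward. The discontinuous goal reward used for the car in \cite{source} is not covered.

For the car, $\psi(\xi)=\xi_2-0.0025\cos3\xi_1$ and $c_1=1$. At $\xi_1=\pi/6$ the Jacobian has the eigenvalue $1+\sqrt{0.0075}$, so $L_{f\xi}>1.086$ in every norm. For $\gamma=0.99$ this gives $\beta<0.122$. The H\"older rate thus corresponds to more than $\varepsilon^{-24}$ entries. At almost every level, Theorem~\ref{ae} reaches mean precision $\varepsilon$ with $O(\varepsilon^{-3})$ entries. This is a comparison of exponents; the constants $C_1$ and $C_2$ can be large.

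\subsection{Sharpness}
The following examples delimit Theorem~\ref{ae}. Those in (b) and (c) adapt known constructions of rough value functions \cite{harder,yamaguti}.

\begin{prop}\label{sharp}
(a) \emph{The order is optimal.} Let $g$ equal a constant plus the sum of the coordinates on $Z_r$. Every symbolic model with $M$ pairs $(s,a)$ has mean gap at least $p(|Z_r|/M)^{1/p}$. In setting (I), a uniform grid with sides $\eta$ and $\mu$ has $\Gamma\ge(n\eta+m\mu)/(1-\gamma)$.

In (b) and (c), let $\gamma>1/2$ and $\beta=\log_2(1/\gamma)$, and use uniform grids in setting (I) with $n=m=1$ and $\eta\le1$.

(b) \emph{Tracking cannot be dropped.} Let $\mathcal X=[0,1]$, $f(\xi,v)=1-|2\xi-1|$ and $g=\xi$. Then $\Gamma\ge\gamma(\eta/4)^\beta$ everywhere, for every $r$.

(c) \emph{Averaging and exceptional levels cannot be dropped.} Let $\mathcal X=[-1,1]$, $g=1+\xi$ and
\[
f(\xi,v)=\operatorname{sat}(\psi(\xi)+v),\qquad\psi(\xi)=\max\{2\xi,-\tfrac12\},
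\]
where $\operatorname{sat}$ clips to $[-1,1]$. This system is trackable, and $\sup\Gamma\ge\gamma\eta^\beta/2$ for every $r\in(0,1/4]$. At $r=1/4$, the mean gap is at least $ch^\beta$ for some $c>0$ and all small $h$.
\end{prop}

\begin{proof}
(a) On a box $b=s\times a$, the gap is at least $\overline g-\underline g$. This is the sum of the sides of $b$, which is at least $p|b|^{1/p}$. Jensen's inequality applied to $\sum_b|b|^{1+1/p}$ gives the first claim. In setting (I), \eqref{tables} gives $\min\Gamma\ge n\eta+m\mu+\gamma\min\Gamma$.

(b) Here $q_r(\xi,v)=V(\xi)=\sum_j\gamma^jT^j(\xi)$, where $T$ is the tent map, and $V$ is continuous. The closure of each cell contains a dyadic interval of length $2^{-l}\ge\eta/4$. The iterates $T^j$ with $j\le l$ are affine on this interval. The iterate $T^{l+1}$ equals $1$ at its midpoint and $0$ at its endpoints. Later iterates vanish at all three points. So $V$ at the midpoint exceeds its average at the endpoints by $\gamma^{l+1}\ge\gamma(\eta/4)^\beta$. Lemma~\ref{sound} gives the claim.

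(c) The choice $v=u+\psi(x)-\psi(y)$ verifies Proposition~\ref{profiles}(c) with $N=1$, $K=2$ and $\theta=0$. Since $f$ and $g$ are nondecreasing, the constant input $v=r$ is optimal, and $V_r$ is continuous.

For $r\le1/4$, this input fixes $-r$. From $-r+t$, with $0<t\le1$, it produces $\xi_j=\min\{-r+2^jt,1\}$. The term with $j=\lceil\log_2(1/t)\rceil$ shows that
\begin{equation}\label{cusp}
V_r(-r+t)-V_r(-r)\ge\gamma t^\beta .
\end{equation}
Two closed cells cover $[-r,-r+\eta]$, so $V_r$ oscillates by at least $\gamma\eta^\beta/2$ on one of them. By Lemma~\ref{sound}, this oscillation is at most $\overline V(s)-\underline V(s)\le\sup\Gamma$.

Finally let $r=1/4$, and take $z=(\xi,v)\in Z_r$ with $\xi\le-1/4$. Then $\xi_1\le-1/4$. The input $r$ leads next to $\xi_2=-r$, while the input $r+t$ leads to $\xi_2=-r+t$. By \eqref{cusp}, $D_r(z,t)\ge\gamma^3t^\beta$ on this set of positive measure. Since $\beta<1$, Theorem~\ref{main}(ii) gives the last claim.
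\end{proof}

In example (c), uniform precision $\varepsilon$ on a grid with $\eta=\mu$ requires at least of order $\varepsilon^{-2/\beta}$ entries for every $r\le1/4$. For almost every such $r$, Corollary~\ref{uniform} needs only $O(\varepsilon^{-1-1/\beta})$.

\section{Conclusion}
For trackable systems, the gap between the symbolic Q-tables of \cite{source} is governed by the sensitivity of the optimal value to the constraints. This gives the optimal first-order rate in the mean for every discount factor. The rate holds at almost every constraint level for nonlinear systems, and at every level for stabilizable linear ones. For a nonlinear system, the results do not decide whether one prescribed level is exceptional without knowledge of $D_r$. It also remains open whether the logarithms in Theorem~\ref{linear}(ii) are needed, and whether the exponent in Corollary~\ref{uniform} is optimal.

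\end{document}
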